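# Stacking on Out-of-Bag Evidence: The Worst-Case Generalization Rate up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

*A stacked forest trains a second-level classifier on the out-of-bag outputs of its trees. These training examples all depend on one another, so the usual generalization theory does not apply. We determine the worst-case gap between training and test error up to logarithmic factors. Suppose there are $n$ i.i.d. labelled images and $T$ trees, each reporting at most $b$ bits per image, and that the second-level loss class has VC dimension $V$. Bags are drawn by the Poisson bootstrap or by independent subsampling, and a test image uses a random sub-forest distributed like an out-of-bag one. We prove that, with high probability, the gap is $\tilde O(\sqrt{TbV/n})$ for every image distribution and every way of growing the trees. For the fixed-size bootstrap the bound holds with $V+T$ in place of $V$. For $T\ge C\log n$, a construction with independent resampling matches the rate in all four parameters up to logarithms. We also give an example in which adding ordinary evidence trees raises the test error from nearly the Bayes rate to chance.*

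## 1. Introduction

Many recognition systems feed the predictions of one learner to another, a practice known as stacking [19]. Random forests [7] make this convenient. Each training image is absent from the bags of some trees, and those trees can describe it as they would a new image. No data need be held out.

The stacked evidence trees of Martínez-Muñoz et al. [14] rely on this idea. Their trees report class counts, and a boosted classifier is trained on the out-of-bag counts. Their mathematical model treats descriptors and trees as independent and predicts an error that decays exponentially in the number of trees. It leaves out the second level, which makes the actual decision. We ask when the whole architecture generalizes.

The difficulty is that the features of each image depend on the labels of all the others. Leaving an image out shifts the counts in a direction determined by its own label. A second-level learner can exploit this shift, which is absent at test time. Such leakage is known for leave-one-out target statistics [15].

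Earlier guarantees avoid the difficulty in two ways. The first is to use held-out data or a few disjoint folds [10, 18]. Grouping images by their out-of-bag pattern extends this approach to forests, but at a cost exponential in $T$. The second is algorithmic stability [2, 6, 9, 13]. Soloff, Barber and Willett [17] showed that bagging stabilizes the *mean* prediction of any bounded learner; see also [3]. For a finite forest their bound has an additional term of order $T^{-1/2}$. Moreover, a small change in the mean can be decisive for a discontinuous second level such as a decision tree. We know of no published uniform bound for out-of-bag stacking with arbitrary trees that is polynomial in $T$.

In this paper, we prove such a bound and show that it is nearly the best possible. We assume i.i.d. images, $b$-bit tree outputs, independent resampling of images, and a random sub-forest at test time.

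- Training and test error differ by $\tilde O(\sqrt{TbV/n})$, uniformly over the second-level class and with sub-Gaussian tails (Theorem 1). Nothing is assumed about the size or stability of the trees, or about dependence among descriptors.
- For $T\ge C\log n$, this rate is attained up to a factor $O(\log^{3/2}n)$ (Proposition 1). In the worst case, $n$ out-of-bag examples are therefore worth about $n/(Tb)$ held-out ones.
- Ordinary count-storing trees can fail once $T$ exceeds $n/V$ by a logarithmic factor (Proposition 2).

The proof does not use stability of the realized forest, which may change completely when one image changes. It shows instead that a large deviation of the training error can be represented by querying the trees at a sparse random set of images. Several ingredients are borrowed: random-cluster expansion [8], comparison of systems with $k$ and $k-1$ elements [1], change of measure [16], and the entropic form of Chang's inequality [11].

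Secs. 2 and 3 define the features and the architecture. Sec. 4 states the upper bound and proves the lower bounds. Sec. 5 proves the upper bound, and Sec. 6 concludes.

## 2. Out-of-Bag Features

**Images.** The labelled images $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, are i.i.d., with $n\ge2$. An image may be any object, such as a bag of dependent descriptors.

**Bags.** Image $i$ appears $N_{ti}$ times in the bag of tree $t$. The $N_{ti}$ are i.i.d., independent of the images, and
$$a=P(N_{ti}=0)\in(0,1).$$
This covers independent subsampling and the Poisson bootstrap, for which $a=1/e$. Throughout, $C$ and $c$ denote positive constants that depend only on $a$ and may change from line to line. Logarithms are natural unless a base is shown.

**Trees.** Tree $t$ is a function $h_t$ from images to a fixed set of at most $2^b$ values, where $b\ge1$ is an integer. It is computed from its bag, viewed as a multiset, and an independent seed $\xi_t$. The procedure is any measurable one and may depend on $t$. Several forests built on different detectors can thus be treated as one.

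A tree that casts one vote among $K$ classes has $b=\lceil\log_2K\rceil$. Now suppose that images have at most $d$ descriptors and bags have at most $n$ images. Summing leaf decisions over an image gives $b\le K\lceil\log_2(d+1)\rceil$. Summing leaf histograms, as in [14], gives $b\le K\lceil\log_2(nd^2+1)\rceil$.

**Views.** For $M\subseteq[T]$, the *view* $W(x,M)$ is the vector whose entry $t$ is $h_t(x)$ if $t\in M$ and blank otherwise. Let $M_i=\{t:N_{ti}=0\}$. The stacking example for image $i$ is the labelled view
$$U_i=(Z_i,W(X_i,M_i)).$$

## 3. Overall Classification Architecture

**The stacked classifier.** A stacked classifier $g$ maps an image and a view to a label. It may sum and normalize the evidence, weight individual trees, or use image-level information. Let $\mathcal G$ be a class of such classifiers, taken countable to avoid measurability questions. We assume that the loss functions $(x,y,w)\mapsto\mathbf 1\{g(x,w)\ne y\}$ have VC dimension at most $V$, where $V\ge1$. The training error is
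$$\hat R(g)=\frac1n\sum_{i=1}^n\mathbf 1\{g(X_i,W(X_i,M_i))\ne Y_i\}.$$

**Classifying a new image.** A *fresh mask* $M$ contains each tree independently with probability $a$. For a new image $(X,Y)$ and a fresh mask, the test error of the trained system is
$$R(g)=P\big(g(X,W(X,M))\ne Y\mid h_1,\dots,h_T\big).$$

This differs from [14], where a test image uses all the trees. Some matching of the two kinds of view is necessary, because an arbitrary $g$ can notice that no entry is blank. One can still use the whole forest by taking the plurality of $g$ over the distribution of masks. That rule errs only when the correct label has probability at most $1/2$, so its error is at most $2R(g)$.

We study
$$\mathrm{Gap}=\sup_{g\in\mathcal G}|\hat R(g)-R(g)|.$$
Any learner with output $\hat g\in\mathcal G$ has $R(\hat g)\le\hat R(\hat g)+\mathrm{Gap}$. A minimizer of $\hat R$ has $R(\hat g)\le\inf_gR(g)+2\,\mathrm{Gap}$.

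## 4. Results

### 4.1. Upper Bound

Put $\Gamma=T(b+\sqrt b\,\log n)$.

**Theorem 1.** In the setting of Secs. 2 and 3, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathrm{Gap}\le C\sqrt{\frac{\Gamma\,\big(V\log n+\log(2/\delta)\big)}{n}}.$$

The proof is in Sec. 5. The exponential tail lets us pass to the usual bootstrap.

**Corollary 1.** Suppose instead that each bag consists of exactly $n$ draws with replacement, and that fresh masks use $a=1/e$. Then Theorem 1 holds with $V+T$ in place of $V$.

**Proof:** This scheme is the Poisson bootstrap conditioned on every bag having size $n$. The trees may be defined arbitrarily on other bags. The conditioning event has probability at least $(e\sqrt n)^{-T}$. Apply Theorem 1 with $\delta(e\sqrt n)^{-T}$ in place of $\delta$. □

### 4.2. Lower Bounds

The first construction makes out-of-bag errors agree within groups of about $Tb/\log n$ images. It is in the spirit of earlier counterexamples for leave-one-out methods [4]. Here the trees must communicate the necessary information with few bits.

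**Proposition 1.** In the setting of Secs. 2 and 3, let $b,V\ge1$ and $T\ge C\log n$. There are an image distribution, tree procedures and a class $\mathcal G$ such that
$$E\,\mathrm{Gap}\ge c\min\left\{1,\sqrt{\frac{TbV}{n\log n}}\right\}.$$

**Proof:** Let $r=\lceil 8\log n/(a(1-a))\rceil$, and assume $T\ge2r$. Form $\lfloor T/r\rfloor$ teams of $r$ trees. Put
$$s=\big\lfloor b\lfloor T/r\rfloor/2\big\rfloor\ge Tb/(6r),\qquad q=\lceil 4n/(Vs)\rceil.$$
An image is uniform on $[V]\times[q]\times[s]$. Its first two coordinates are its *group* and the third is its *position*. Its label is an independent fair sign, so $R(g)=1/2$ for every $g$.

Distribute the $2s$ position–label pairs among the teams, at most $b$ to each. At an image $x$, a tree reports which of its team's pairs occur in its bag within the group of $x$. Let $\chi(w)=(-1)^j$, where $j$ is the number of distinct pairs with negative label reported in the view $w$. The class $\mathcal G$ consists of the $2^V$ rules $\epsilon_v\chi(w)$, where $v$ is the first coordinate of $x$ and $\epsilon\in\{\pm1\}^V$.

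Except with probability $n^2(1-a(1-a))^r\le n^{-6}$, the view of each image $i$ reports exactly the pairs held by the other training images of its group. We first compute with these ideal views.

Condition on all the $X_i$. Suppose group $\gamma$ has $n_\gamma$ images, of which $u_\gamma$ are alone at their positions. Let $\chi_\gamma$ be the parity computed from all its images, and let $\zeta_\gamma$ be the sum over its images of label times view parity. A lone image contributes exactly $\chi_\gamma$, so
$$|\zeta_\gamma-u_\gamma\chi_\gamma|\le n_\gamma-u_\gamma.$$
If $u_\gamma\ge1$, then $\chi_\gamma$ is a fair sign. For an independent copy $\zeta'_\gamma$ we obtain $E|\zeta_\gamma-\zeta_\gamma'|\ge2u_\gamma-n_\gamma$, which is trivial if $u_\gamma=0$.

The $\zeta_\gamma$ are conditionally independent. Consider the $q$ groups with a given $v$. Symmetrization, Khintchine's inequality and Cauchy–Schwarz give
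$$E\Big|\sum_\gamma\zeta_\gamma\Big|\ge\frac1{2\sqrt2}E\Big(\sum_\gamma(\zeta_\gamma-\zeta'_\gamma)^2\Big)^{1/2}\ge\frac1{2\sqrt{2q}}\sum_\gamma(2u_\gamma-n_\gamma).$$
Each image is alone with probability at least $3/4$. The ideal gap is $\frac1{2n}\sum_v|\sum_\gamma\zeta_\gamma|$, so its expectation is at least $1/(8\sqrt{2q})$. The exceptional event costs at most $n^{-6}/2$, which is at most half this amount because $q\le4n$. Finally, $q\le\max\{1,8n/(Vs)\}$. □

The next example uses ordinary evidence trees and shows an actual loss of accuracy.

An image has one descriptor $v$, uniform on $[V]$, and an independent fair label. It also has an image-level *hint*, which equals the label with probability $3/4$, independently of $v$ and the label. Each bag contains each image with probability $1/2$. Every tree has one leaf for each $v$ and reports that leaf's two class counts.

Let $f$ be the positive fraction of the summed evidence in a view, with $f=1/2$ if there is none. For each $v$, the stacked classifier either follows the hint or compares $f$ with a rational threshold, in either direction. The loss class has VC dimension $O(V)$.

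**Proposition 2.** In this example, the following hold, each with probability at least $1-1/n$.

(a) If $TV\log^{5/2}n=o(n)$, every minimizer of $\hat R$ has test error $1/4+o(1)$.

(b) If $n\ge CV\log n$ and $T\ge C(n/V)\log n$, every minimizer of $\hat R$ has training error $0$ and test error $1/2$.

**Proof:** The hint attains the Bayes error $1/4$, so (a) follows from Theorem 1 with $b=O(\log n)$.

For (b), Chernoff bounds give the following with probability at least $1-1/(2n)$. Every $v$ has at most $2n/V$ images, at least a third of them have each label, and at least one has a wrong hint. Also, every $|M_i|\ge T/4$.

Fix $v$. Let $s$ be its number of images and $p$ their positive fraction. For one such image $i$, consider
$$\sum_{t\in M_i}\ \sum_{j\ne i}N_{tj}\big(\mathbf 1\{Y_j=1\}-p\big),$$
where $j$ ranges over images with descriptor $v$. When nonzero, this sum has the sign of $f-p$. Given the data and $M_i$, its mean has sign $-Y_i$ and magnitude at least $|M_i|/6$. By Hoeffding's inequality, it fails to have that sign with probability at most $\exp(-|M_i|/(18s))$.

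A union bound shows that the rule "positive iff $f<p$" makes no training errors for any $v$. Every minimizer therefore ignores the hint. For a test image, $v$ and $f$ are independent of the label. □

## 5. Mathematical Analysis

We bound an exponential moment of the gap. We tilt the distribution toward a large gap and compare one training image with a test image. The difference has a second-order part, controlled by the number of bits the trees report, and a linear part, controlled by independence between bags.

We use the following standard facts (see, e.g., [5]).

- A centered variable $\eta$ in an interval of length $l$ has $Ee^{\beta\eta}\le e^{\beta^2l^2/8}$ (Hoeffding's lemma).
- A class of VC dimension at most $V$ has at most $(j+1)^V$ patterns on $j$ points (Sauer's lemma).
- For probability measures $P$ and $Q$,
$$E_Qf\le\mathrm{KL}(Q\|P)+\log E_Pe^f.\tag{1}$$

### 5.1. The Tilted System

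Let $\Phi$ be either the loss class or the class of its complements. Put $L=(2n+1)^V$, and fix $\theta$ with
$$1/n\le\theta\le1/(4Tb).\tag{2}$$

For $0\le k\le n$, the *$k$-system* consists of the following.

- A forest grown on $k$ training images, with labelled views $U_1,\dots,U_k$.
- Another $k+1$ independent labelled images with fresh masks, whose labelled views are $U_1',\dots,U_k'$ and $U_0$.
- An independent set $I\subseteq[k]$ containing each index independently with probability $\theta$, and an independent uniform $\iota\in[L]$.

For each pattern of $\Phi$ on the set $\{U_j,U_j':j\in I\}$, take its first representative in a fixed enumeration of $\Phi$. List these in the order of that enumeration, repeating the last until there are $L$. Let $\phi$ be entry $\iota$ of the list. Define
$$\Delta_j=\phi(U_j)-\phi(U_j'),\qquad S=\sum_{j\le k}\Delta_j,\qquad F_k=Ee^{\theta S}.$$

Our goal is to bound $F_n$. Fix $k\le n$ that maximizes $F_k$. If $k=0$, then $F_n\le1$. We may thus assume $k\ge1$, and we have
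$$F_k\ge1,\qquad F_k\ge F_{k-1}.\tag{3}$$

Call $(N_{t1},\dots,N_{tk},\xi_t)$ *row $t$*. Let $\mathcal D$ comprise all labelled images, the fresh masks, $I$ and $\iota$. Write $\omega$ for $\mathcal D$ together with the rows, and $P$ for its law. Under $P$, the rows are independent of each other and of $\mathcal D$. Define
$$\frac{dQ}{dP}=\frac{e^{\theta S}}{F_k},\qquad H=\mathrm{KL}(Q\|P)=\theta E_QS-\log F_k.$$

We extend $Q$ by a random set $J_0\subseteq[k]$. Given $\omega$, it contains each $j$ independently with probability $1-e^{-\theta(\Delta_j+1)}\le2\theta$. With $y_j=e^{\theta(\Delta_j+1)}-1$, this gives
$$Q(d\omega,\,J_0=J)=\frac{e^{-\theta k}}{F_k}\prod_{j\in J}y_j\;P(d\omega).\tag{4}$$
The weight in (4) involves only the views indexed by $I\cup J$.

Let $\rho_r=2^{r+1}\theta$, and let $m$ be the largest integer with $\rho_m\le1/(2Tb)$. By (2),
$$1\le m+1\le\log_2n,\qquad 2^{-m}\le8Tb\theta.\tag{5}$$
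For $r<m$, form $J_{r+1}$ from $J_r$ by adding each index independently with probability $\rho_r/(1-\rho_r)$. Put $A_r=I\cup J_r$. Let $P_r$ be the law of $(\omega,J_r)$ under which $\omega\sim P$ and $J_r$ is an independent Bernoulli($\rho_r$) subset of $[k]$. Let $H_r$ be the divergence of the $Q$-law of $(\omega,J_r)$ from $P_r$.

For $A\subseteq[k]$, the *record* $O_t(A)$ lists entry $t$ of the views in $U_0$ and in $U_j,U'_j$ for $j\in A$. It is a function of $\mathcal D$ and row $t$, and it takes at most $e^{3b(|A|+1)}$ values. Let $\mathcal F_r$ be generated by $\mathcal D$, the sets $J_0,\dots,J_r$, and all the records $O_t(A_r)$.

**Lemma 1.** Under $Q$, given $\mathcal F_r$, the rows are independent. Row $t$ has law $P(\cdot\mid\mathcal D,O_t(A_r))$, with $A_r$ treated as a fixed set. Moreover,
$$H\le n\theta,\qquad H_r\le H+4n\theta2^{-r},\qquad E_Q|A_r|+1\le3n\rho_r.$$

**Proof:** The function $\phi$ and the weight in (4) are determined by $\mathcal D$ and the records on $I\cup J$. The weight therefore cancels when we condition on $\mathcal F_r$. Each record involves only one row, which proves the first claim.

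By (3), $H\le\theta E_QS\le n\theta$. Given $\omega$, indices belong to $J_r$ independently, with probabilities in $[\rho_r-2\theta,\rho_r]$. Bounding each Bernoulli divergence by its $\chi^2$ divergence gives
$$H_r\le H+\frac{n(2\theta)^2}{\rho_r(1-\rho_r)}\le H+4n\theta2^{-r}.$$
By (1), $E_Q|I|\le H+(e-1)n\theta\le3n\theta$. Finally, $E_Q|J_r|\le n\rho_r$ and $1\le n\theta\le n\rho_r/2$. □

### 5.2. What the Records Reveal

Define centered out-of-bag indicators and their sums by
$$\eta_{ti}=\frac{\mathbf 1\{N_{ti}=0\}}a-1,\qquad G_i(M)=\sum_{t\notin M}\eta_{ti}.$$
For fixed $r$ and $M$, call an object *local* if it is a function of $\mathcal D$, $J_r$ and the rows in $M$. For a signed measure $\nu$, let $\|\nu\|$ be the total mass of $|\nu|$.

**Lemma 2.** Fix $r$ and $M$.

(a) Suppose a bounded random vector $w\in\mathbb R^k$ always lies in a local set of at most $L'$ vectors. Then
$$|E_Q\langle w,G(M)\rangle|\le C\sqrt{T(H_r+\log L')\,E_Q\|w\|^2}.$$

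(b) If $\nu_1,\dots,\nu_k$ are bounded, local, finitely supported signed measures on labelled views, then
$$\Big|E_Q\sum_iG_i(M)\int\phi\,d\nu_i\Big|\le C\sqrt{T(H_r+\log L)\,E_Q\sum_i\|\nu_i\|^2}.$$

**Proof:** Let $v=T/(4a^2)$. Under $P_r$, the rows outside $M$ are independent of the local set. By Hoeffding's lemma, the sum over that set of
$$\exp\big(\beta\langle w,G(M)\rangle-\beta^2v\|w\|^2/2\big)$$
has mean at most $L'$. Hence (1) gives
$$\beta E_Q\langle w,G(M)\rangle\le H_r+\log L'+\beta^2vE_Q\|w\|^2/2.$$
Optimizing over real $\beta$ proves (a).

For (b), draw points $u_i$ independently from $|\nu_i|/\|\nu_i\|$, ignoring zero measures. Use the same kernel under both laws. This preserves the divergence, and under $P_r$ it preserves the independence of the rows outside $M$. Replace $\int\phi\,d\nu_i$ by
$$w_i=\|\nu_i\|\,\mathrm{sign}(\nu_i(\{u_i\}))\,\phi(u_i).$$
The expectation is unchanged. Given the local objects and the $u_i$, Sauer's lemma leaves at most $L$ possibilities for $w$. The argument for (a) applies. □

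Let $\lambda^r_{ti}=E_Q[\eta_{ti}\mid\mathcal F_r]$. Given the records, image $i$ is out of bag for tree $t$ with probability $a(1+\lambda^r_{ti})$. By Lemma 1, $\lambda^r_{ti}$ depends only on $\mathcal D$, $A_r$ and $O_t(A_r)$.

**Lemma 3.** For $0\le r\le m$,
$$E_Q\sum_i\Big[\sum_t(\lambda_{ti}^r)^2+\Big(\sum_t\lambda_{ti}^r\Big)^2\Big]\le CTb\,n\rho_r.$$

**Proof:** Write $\lambda_t=(\lambda_{ti}^r)_i$. Let $p_t$ be the $P$-probability of the observed record, given $\mathcal D$ and with $A_r$ fixed. Hold $\lambda_t$ at its observed value. Jensen's inequality and Hoeffding's lemma, applied to $e^{\beta\langle\lambda_t,\eta_t\rangle}$, give
$$p_t\,e^{\beta\|\lambda_t\|^2}\le e^{\beta^2\|\lambda_t\|^2/(8a^2)}.$$
Taking $\beta=4a^2$ yields $2a^2\|\lambda_t\|^2\le\log(1/p_t)$.

Under $P_r$, the mean of $p_t^{-1}e^{-3b(|A_r|+1)}$ is at most one. By (1) and Lemma 1,
$$E_Q\log(1/p_t)\le H_r+3b\,(E_Q|A_r|+1)\le Cbn\rho_r.$$
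Thus $\Sigma_1:=E_Q\sum_t\|\lambda_t\|^2\le CTbn\rho_r$.

Let $\Sigma_2=E_Q\|\sum_t\lambda_t\|^2$, and write $\lambda_M=\sum_{t\in M}\lambda_t$. This vector is local, so Lemma 2(a) gives
$$E_Q\langle\lambda_M,\lambda_{M^c}\rangle=E_Q\langle\lambda_M,G(M)\rangle\le C\sqrt{TH_r\,E_Q\|\lambda_M\|^2}.$$
Average over a uniformly random subset $M$. The left side becomes $(\Sigma_2-\Sigma_1)/4$, and $E_Q\|\lambda_M\|^2$ averages to $(\Sigma_1+\Sigma_2)/4$. Hence
$$\Sigma_2-\Sigma_1\le C\sqrt{TH_r(\Sigma_1+\Sigma_2)}.$$
It follows that $\Sigma_2\le3\Sigma_1+CTH_r$, and $H_r\le5n\theta$ finishes the proof. □

We next describe what a tree would report about image $i$ if that image were out of bag. Let $\kappa_{ti}^r$ be the $P$-law of $h_t(X_i)$ given $\mathcal D$, $O_t(A_r)$ and $N_{ti}=0$. Use a fixed default if this event has conditional probability zero.

Let $\kappa_{Mi}^r$ be the law of the labelled view of $Z_i$ whose entries $t\in M$ are independent draws from $\kappa_{ti}^r$ and whose other entries are blank. This measure is local. It is also nearly a martingale in $r$.

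**Lemma 4.** For $r<m$ and fixed $M$, the measures
$$\nu_i^r=\kappa_{Mi}^r-E_Q[\kappa_{Mi}^{r+1}\mid\mathcal F_r]$$
are local, and $E_Q\sum_i\|\nu_i^r\|^2\le CTb\,n\rho_{r+1}$.

**Proof:** Locality follows from Lemma 1 and the independent construction of $J_{r+1}$. In this proof, $E$ denotes $Q$-expectation given $\mathcal F_r$. By Lemma 3, it suffices to show
$$\|\nu_i^r\|^2\le16\,E\sum_t(\lambda_{ti}^{r+1})^2.\tag{6}$$
By convexity, we may also condition on $J_{r+1}$.

If some $\lambda_{ti}^r<-1/2$, then (6) follows from $\|\nu_i^r\|\le2$ and $E\lambda^{r+1}_{ti}=\lambda^r_{ti}$. Otherwise put
$$\Lambda_t=\frac{1+\lambda_{ti}^{r+1}}{1+\lambda_{ti}^r},\qquad\Lambda=\prod_{t\in M}\Lambda_t.$$
The $\Lambda_t$ are independent, nonnegative and of mean one. Bayes' rule gives $\kappa_{Mi}^r=E[\Lambda\kappa_{Mi}^{r+1}]$. Therefore
$$\|\nu_i^r\|^2\le(E|\Lambda-1|)^2\le8(1-E\sqrt\Lambda)\le8\sum_{t\in M}(1-E\sqrt{\Lambda_t})\le4\sum_{t\in M}E(\Lambda_t-1)^2.$$
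Here we used Cauchy–Schwarz and the identity $2(1-E\sqrt Y)=E(\sqrt Y-1)^2$ for $Y\ge0$ of mean one. Since $1+\lambda^r_{ti}\ge1/2$, we have $E(\Lambda_t-1)^2\le4E(\lambda_{ti}^{r+1})^2$. This proves (6). □

### 5.3. Comparing Training and Test Images

From now on $M$ is a fresh mask, independent of everything else, and $E_Q$ also averages over it. Define
$$\psi_i^r=\int\phi\,d\kappa_{Mi}^r,\qquad\Xi_r=E_Q\sum_i\psi_i^rG_i(M),$$
$$\mathcal E=\sqrt{nT(H+\log L)}+n\Gamma\theta.$$

**Lemma 5.** Both $|\Xi_0|$ and $\big|E_Q\big[(1-\phi(U_0))\sum_iG_i(\emptyset)\big]\big|$ are at most $C\mathcal E$.

**Proof:** By Lemma 1 and (5), $H_m\le H+32nTb\theta^2$. Apply Lemma 2(a) at level $m$, with the empty mask and with the zero and all-ones vectors as candidates. This bounds the second quantity by $C\sqrt{nT(H_m+\log2)}\le C\mathcal E$. In the same way, Lemma 2(b) gives $|\Xi_m|\le C\mathcal E$.

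Given $\mathcal F_r$ and $M$, the variable $\psi_i^{r+1}$ depends only on $J_{r+1}$ and the rows in $M$. It is thus conditionally independent of $G_i(M)$. Since $\phi$ is $\mathcal F_0$-measurable,
$$\Xi_r-\Xi_{r+1}=E_Q\sum_iG_i(M)\int\phi\,d\nu_i^r.$$
Lemmas 1, 2(b) and 4 now give
$$\begin{aligned}
|\Xi_r-\Xi_{r+1}|&\le C\sqrt{T\,(H+\log L+4n\theta2^{-r})\;Tb\,n\rho_{r+1}}\\
&\le C\sqrt{nT(H+\log L)}\,\sqrt{Tb\rho_{r+1}}+CnT\sqrt b\,\theta.
\end{aligned}$$
Sum over $r<m$. The factors $\sqrt{Tb\rho_{r+1}}$ form a geometric series with bounded sum, and there are at most $\log_2n$ terms. □

**Lemma 6.** $E_QS\le C\mathcal E$.

**Proof:** For real numbers $e_t\ge-1$, with $\sigma=\sum e_t$ and $s=\sum e_t^2$,
$$\prod_t(1+e_t)\ge1+\sigma-5(\sigma^2+s).\tag{7}$$
Indeed, if $s\le1/4$, the product is at least $e^{\sigma-s}$. If $s>1/4$, the right side is negative. The right side is also always less than $2$.

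Fix $i$, and abbreviate $\lambda_t=\lambda_{ti}^0$, $\psi=\psi_i^0$ and $\phi_0=\phi(U_0)$. Put $\sigma_i=\sum_t\lambda_t$ and $s_i=\sum_t\lambda_t^2$.

*Removing image $i$.* We claim that
$$E_Q\Big[\mathbf 1\{i\notin A_0\}\prod_t(1+\lambda_t)\,(\psi+1-\phi_0)\Big]=(1-\theta)e^{-\theta}\frac{F_{k-1}}{F_k}\le1.\tag{8}$$
By Bayes' rule, multiplication by $\prod_t(1+\lambda_t)$ conditions the records on image $i$ being absent from every bag. Under this condition, given $\mathcal D$ and the records, the values $h_t(X_i)$ are independent with laws $\kappa^0_{ti}$. By (4), the left side of (8) is therefore
$$\frac{(1-\theta)e^{-\theta k}}{F_k}\,E_P\Big[\sum_{J\not\ni i}\prod_{j\in J}y_j\,\big(\phi(Z_i,W(X_i,M))+1-\phi_0\big)\ \Big|\ i\notin I,\ N_{ti}=0\ \forall t\Big].$$
Under this conditioning, the other indices form a $(k-1)$-system. Both $(Z_i,W(X_i,M))$ and $U_0$ are fresh test views for it, so the two $\phi$ terms cancel in expectation. The sum over $J$ is $\prod_{j\ne i}(1+y_j)$, whose mean is $e^{\theta(k-1)}F_{k-1}$. Together with (3), this proves (8).

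Insert (7) into (8) and use $0\le\psi+1-\phi_0\le2$. We get
$$E_Q[\psi-\phi_0]\le-E_Q[\sigma_i(\psi+1-\phi_0)]+10E_Q[\sigma_i^2+s_i]+4Q(i\in A_0).\tag{9}$$

*Using the actual mask of image $i$.* Let $z_t=1$ for $t\in M$, and $z_t=-a/(1-a)$ otherwise. These variables are independent and centered. By Lemma 1, given $\mathcal F_0$, the law of $M_i$ has density $\prod_t(1+z_t\lambda_t)$ relative to a fresh mask. Hence
$$E_Q[1-\phi(U_i)]=E_Q\Big[(1-\psi)\prod_t(1+z_t\lambda_t)\Big].$$
Apply (7) with $e_t=z_t\lambda_t$. The quadratic terms have conditional mean at most $Cs_i$, so
$$E_Q\phi(U_i)\le E_Q\psi+E_Q\Big[\psi\sum_tz_t\lambda_t\Big]+CE_Qs_i.\tag{10}$$

*Exchanging test views.* Swapping the images and masks behind $U_0$ and $U_i'$ preserves $P$. If $i\notin I$, it preserves $\phi$ and changes $S$ by at most one. Since $e^\theta-1\le2\theta$,
$$E_Q\phi_0\le E_Q\phi(U_i')+2\theta+Q(i\in I).\tag{11}$$

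Add (9), (10) and (11). Note that $z_t-1=-\mathbf 1\{t\notin M\}/(1-a)$. Since $\psi$ and $\phi_0$ are determined by $\mathcal F_0$ and $M$, we may replace $\lambda_t$ by $\eta_{ti}$ in the linear terms. Summing over $i$ gives
$$E_QS\le-\frac{\Xi_0}{1-a}-E_Q\Big[(1-\phi_0)\sum_iG_i(\emptyset)\Big]+CE_Q\sum_i(\sigma_i^2+s_i)+5E_Q|A_0|+2n\theta.$$
Lemma 5 bounds the first two terms by $C\mathcal E$. Lemmas 1 and 3 bound the rest by $CnTb\theta$. □

**Proposition 3.** For $\theta$ satisfying (2), $F_n\le L\exp(Cn\Gamma\theta^2)$.

**Proof:** By Lemma 6, the arithmetic–geometric mean inequality and $T\le\Gamma$,
$$H+\log F_k=\theta E_QS\le\tfrac12(H+\log L)+Cn\Gamma\theta^2.$$
Now use $H\ge0$ and $F_n\le F_k$. □

### 5.4. Completing the Bound

**Proof of Theorem 1:** Put $D=\log L+\log(8/\delta)$ and $\theta=\sqrt{D/(n\Gamma)}$. If $\Gamma D>n/16$, the claim is trivial. Otherwise (2) holds. Let $C_0$ be the constant in Proposition 3, and put $u=(C_0+2)D/\theta$.

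Work in the $n$-system without the tilt. For $\varphi\in\Phi$, write
$$S(\varphi)=\sum_j\big(\varphi(U_j)-\varphi(U_j')\big).$$
By Markov's inequality, some listed representative has $S(\varphi)\ge u$ with probability at most $LF_ne^{-\theta u}$.

There are at most $L^2$ pairs of patterns on the $2n$ views. The set $I$ is independent of these views. A pair that differs at $u$ or more indices $j$ therefore agrees on $I$ with probability at most $e^{-\theta u}$. If no such pair agrees on $I$, then each $S(\varphi)$ is within $2u$ of the value at its representative. Thus
$$P\Big(\sup_\varphi S(\varphi)\ge3u\Big)\le2L^2e^{C_0D-\theta u}=2L^2e^{-2D}\le\delta/4.$$

Now condition on the training data and the rows. Suppose that for some $\varphi$, the sum $\sum_j\varphi(U_j)$ exceeds $n$ times the test mean of $\varphi$ by more than $3u+1$. For the first such $\varphi$, the sum $\sum_j\varphi(U'_j)$ is binomial. With probability at least $1/2$ it is at most its mean plus one, and then $S(\varphi)\ge3u$. The supposed event therefore has probability at most $\delta/2$.

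Apply this to the loss class and to its complements. With probability at least $1-\delta$,
$$\mathrm{Gap}\le\frac{3u+1}n\le C\sqrt{\frac{\Gamma D}n}.$$
Finally, $D\le C(V\log n+\log(2/\delta))$. □

## 6. Conclusion

Under independent resampling and with matching test masks, out-of-bag stacking generalizes at the rate $\sqrt{TbV/n}$ up to logarithms, however the $b$-bit trees are grown. For $T\ge C\log n$, no distribution-free bound improves this rate by more than logarithmic factors. Voting evidence instead of voting decisions costs only a logarithmic factor in the guarantee. The number of trees, by contrast, must be balanced against the capacity of the second level.

These are worst-case statements. They give no useful numerical bound at the sample sizes of [14] and do not contradict its experiments. We leave open the exact logarithmic factors, and whether $V+T$ can be replaced by $V$ for the fixed-size bootstrap.
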